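# Distributed Computation of Noncooperative Equilibria beyond Contraction: Games with Gaussian Couplings

Claude

*Autonomous unpublished manuscript*

*In large games coupled through independent Gaussian matrices and bounded, sufficiently smooth nonlinearities, the matrices may be counted as isometries in the contraction test. With high probability, iteration in the policy space still converges from every initial point.*

**Key Words**—Game theory; noncooperative equilibria; distributed algorithms; global stability; random matrices.

**Abstract**—A theorem of Li and Başar states that a smooth two-player convex game has a unique, globally stable Nash equilibrium if its composite reaction map is a contraction. In this paper that theorem is obtained as the noiseless case of a result for games whose players also interact through independent Gaussian matrices of comparable, large dimensions. Each matrix enters the new condition through its root-mean-square gain in place of its operator norm. If the functions on which the matrices act are bounded, and a quantitative smoothness condition holds, then outside an event of exponentially small probability the equilibrium is unique and attracts all initial points. Without smoothness, the signals produced by any two runs eventually differ by an exponentially small fraction of the bound. The threshold cannot be raised, and games are covered whose reaction map is not a contraction in any norm. Inaccurate search and games with more than two players are also treated.

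## 1. INTRODUCTION

SUCCESSIVE OPTIMAL RESPONSES provide the simplest way for decision makers who do not know each other's costs to reach a Nash equilibrium. The usual guarantee for this procedure compares each player's curvature with the operator norm of the coupling. In a large game with an unstructured coupling, that norm is attained only in exceptional directions. An $n\times n$ matrix with independent $N(0,1/n)$ entries has norm close to 2, although it nearly preserves the length of any vector chosen in advance. The iterates, however, depend on the matrix, and global stability must cover initial points which depend on it as well.

The relevant earlier work falls into two groups. The first is deterministic. Rosen (1965) obtained uniqueness from a monotonicity condition. Li and Başar (1987, Theorem 1) obtained existence, uniqueness and stability when the derivative of the composite reaction map has norm uniformly less than one. Later versions allow constraints and many players, and again rest on worst-case gains (Scutari *et al.*, 2014; Parise and Ozdaglar, 2019; Rabbani *et al.*, 2026). Ghosh (2026) goes beyond contraction for continuous-time adjustment in several structured classes of games.

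The second group concerns random couplings. For linear systems it is known that the spectral radius of the above matrix tends to 1, half of its norm (May, 1972; Geman, 1986; Bai and Yin, 1986). The corresponding threshold for nonlinear networks was predicted by Sompolinsky *et al.* (1988), and similar mean-field methods were applied to games by Galla and Farmer (2013). Rigorous mean-field limits, such as that of Moynot and Samuelides (2002), concern initial points independent of the matrix. Wainrib and Touboul (2013) and Fyodorov and Khoruzhenko (2016) study the mean number of equilibria in particular ensembles, a count which does not exclude cycles. To the author's knowledge, stability from all initial points up to the linear threshold has not been proved for general nonlinearities.

Such a result is given here as Theorem 1, for Gaussian couplings and under the boundedness and smoothness conditions stated there. The nonlinearities need not act coordinatewise, and no monotonicity or symmetry is assumed. The main step is a bound on the Gaussian width of the set of all approximate trajectories. Three known ideas are used: Gaussian comparison in the manner of Gordon (1985), the removal of rows as in the cavity method (Mézard *et al.*, 1987), and conditioning on an orbit (Bolthausen, 2014).

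Section 2 describes the class of games, and Section 3 contains the main theorem and its proof. Inaccurate search is treated in Section 4. The examples of Section 5 establish sharpness and provide a comparison with earlier conditions. Section 6 deals with more than two players, and Section 7 concludes.

## 2. PROBLEM FORMULATION

Decision makers DM1 and DM2 choose $u\in U$ and $v\in V$, where $U,V$ are closed convex subsets of Hilbert spaces. Their costs $J^1(\cdot,v)$ and $J^2(u,\cdot)$ are assumed to have unique minimizers $L_1(v)$ and $L_2(u)$. Hilbert and Frobenius norms are written $|\cdot|$, and operator norms $\|\cdot\|$.

*Definition 2.1.* A pair $(u,v)$ is a *Nash equilibrium* if $u=L_1(v)$ and $v=L_2(u)$. It is *stable* if the algorithm

$$v_{k+1}=L_2(u_k),\qquad u_{k+1}=L_1(v_{k+1})\tag{2.1}$$

converges to it for every $u_0\in U$. □

Each player is assumed to respond to a *signal* produced by the other:

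$$L_i=\ell_i\circ\sigma_i,\qquad \sigma_i=(m_i,\,G_i\varphi_i).\tag{2.2}$$

The signal $\sigma_i$ takes values in $X_i=H_i\oplus\mathbb R^{n_i}$, where $H_i$ is an arbitrary Hilbert space. The maps $m_i,\varphi_i,\ell_i$ are deterministic and continuous, and $\varphi_i$ takes values in $\mathbb R^{N_i}$. The $G_i$ are independent $n_i\times N_i$ matrices with independent $N(0,1/n_i)$ entries. They are drawn once, and the same matrices act at every stage. The dimensions satisfy

$$n=\min_i n_i,\qquad \sum_i(n_i+N_i)\le\Lambda n.\tag{2.3}$$

Introduce the deterministic maps

$$\Psi_1=(m_1,\varphi_1)\circ\ell_2,\qquad \Psi_2=(m_2,\varphi_2)\circ\ell_1 .$$

For fixed $x,x'\in X_2$,

$$\mathbb E|\sigma_1\ell_2(x)-\sigma_1\ell_2(x')|^2=|\Psi_1(x)-\Psi_1(x')|^2,$$

and likewise for $\Psi_2$. The Lipschitz constant of $\Psi_i$ is therefore the root-mean-square gain from one signal to the next.

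A typical instance is

$$J^1=f_1(u)-\langle u,G_1\varphi_1(v)\rangle,\qquad J^2=f_2(v)-\langle v,G_2\varphi_2(u)\rangle,\tag{2.4}$$

where $f_i$ is continuous and $\mu_i$-strongly convex, and $\varphi_i$ is $b_i$-Lipschitz. The product of the two gains is then at most $b_1b_2/(\mu_1\mu_2)$. The usual contraction estimate carries the additional factor $\|G_1\|\|G_2\|$.

## 3. EXISTENCE AND STABILITY OF THE NASH EQUILIBRIUM

The signals along a run of (2.1) are denoted by $x_k=(\sigma_1(v_k),\sigma_2(u_k))$, $k\ge1$.

*Theorem 1.* Let $\alpha_1,\alpha_2>0$ and $\alpha_1\alpha_2<\lambda<1$. There are $c>0$ and $n_0$, depending only on $\alpha_1,\alpha_2,\lambda,\Lambda$, with the following property. Suppose that (2.2) and (2.3) hold with $n\ge n_0$, that $\Psi_i$ is $\alpha_i$-Lipschitz, and that $|\varphi_i|\le R$, for $i=1,2$. Then, on an event of probability at least $1-e^{-cn}$:

(a) A Nash equilibrium exists, and the signals of any two runs satisfy $\limsup_k|x_k-\tilde x_k|\le Re^{-cn}$.

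(b) Suppose in addition that each $\Psi_i$ is Fréchet differentiable, with

$$\|\Psi_i'(x)-\Psi_i'(x')\|\le c\quad\text{whenever }|x-x'|\le Re^{-cn}.\tag{3.1}$$

Then the equilibrium is unique and stable, and in every run the signals converge with error $O(\lambda^k)$. □

*Remark 3.1.* Theorem 1 of Li and Başar (1987) is the case $R=0$. Suppose that $U$ is a Hilbert space and $\|(L_1L_2)'\|\le\alpha<1$. Take $H_1=H_2=U$, $\varphi_i=0$, $m_1=L_1$, $m_2=I$, $\ell_1(h,y)=h$ and $\ell_2(h,y)=L_2(h)$. Then $\alpha_1=\alpha$, $\alpha_2=1$, and (3.1) is vacuous. The matrices play no role, so $n$ may be taken large and the conclusion is deterministic. Their second condition is obtained by exchanging the players. □

*Remark 3.2.* Condition (3.1) holds for large $n$ whenever $R$ and the Lipschitz constants of the $\Psi_i'$ grow at most polynomially in $n$. Example 5.3 shows that it cannot be omitted. Part (a) needs no differentiability, and so applies to constrained games. □

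The theorem will be deduced from a statement about a single map. With Section 6 in view, let $G=\operatorname{diag}(G_1,\dots,G_p)$ consist of $p$ independent matrices as above, subject to (2.3). Thus $p\le\Lambda$. Put $\bar n=\sum n_i$ and $\bar N=\sum N_i$.

*Proposition 1.* Let $0<\alpha<\lambda<1$. There are $c>0$ and $n_0$, depending only on $\alpha,\lambda,\Lambda$, such that the following holds for $n\ge n_0$. Let $H$ be a Hilbert space, let $\Psi=(m,\varphi):H\oplus\mathbb R^{\bar n}\to H\oplus\mathbb R^{\bar N}$ be deterministic and $\alpha$-Lipschitz with $|\varphi|\le R$, and put

$$T(x)=(m(x),G\varphi(x)).$$

Then, with probability at least $1-e^{-cn}$:

(a) $T$ has a fixed point, and $\limsup_k|T^kx-T^kx'|\le Re^{-cn}$ for all $x,x'$.

(b) If $\Psi$ satisfies (3.1), the fixed point $x^*$ is unique, and $|T^kx-x^*|=O(\lambda^k)$ uniformly on bounded sets. □

### 3.1. Gaussian preliminaries

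The *width* of a compact subset $S$ of a Euclidean space is $W(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. It is additive under sums of sets. A ball of radius $b$ in a $d$-dimensional subspace has width at most $b\sqrt d$.

Four standard facts will be used, in which $Z$ is a $d\times N$ matrix with independent $N(0,1)$ entries. The first is Theorem II.13 of Davidson and Szarek (2001). The others follow from Theorems 7.2.11, 9.1.1 and 5.2.1 of Vershynin (2018).

**(F1)** $\mathbb P(\|Z\|>\sqrt d+\sqrt N+s)\le e^{-s^2/2}$ for $s>0$. In particular, with $M=2+\sqrt\Lambda$,

$$\mathbb P(\|G\|>M)\le\Lambda e^{-n/2}.$$

**(F2)** (Sudakov–Fernique.) If two centered Gaussian processes satisfy $\mathbb E(A_s-A_t)^2\le\mathbb E(B_s-B_t)^2$ for all $s,t$, then $\mathbb E\sup A_t\le\mathbb E\sup B_t$. In particular, a 1-Lipschitz map does not increase width.

**(F3)** For compact $S\ni0$, $\mathbb E\sup_{x\in S}\big||Zx|-\sqrt d\,|x|\big|\le C_0W(S)$, where $C_0$ is an absolute constant.

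**(F4)** If $\mathbb P(G\in\mathcal A)\ge1/2$, then the Frobenius distance from $G$ to $\mathcal A$ is less than $s$ with probability at least $1-e^{-ns^2/2}$.

### 3.2. Approximate solutions of a random equation

Fix $a\in(0,1)$, an integer $K\ge1$, and a deterministic $a$-Lipschitz map

$$\Phi:\mathbb R^{\bar n\times K}\to\mathbb R^{\bar N\times K},\qquad\Phi(0)=0.$$

The columns will later represent $K$ consecutive stages.

A *block projection* is a matrix $Q=\operatorname{diag}(Q_1,\dots,Q_p)$ in which $Q_i$ is an orthogonal projection of $\mathbb R^{n_i}$. Write $\mathcal B_Q=\{QY:|Y|\le1\}$. For a compact set $\mathcal C\ni0$, define

$$S(Q,\mathcal C)=\{Y:\ |Y|\le1,\ Y-QG\Phi(Y)\in\mathcal C\}.$$

This set is compact, contains 0, and depends on $G$ only through $QG$.

*Lemma 1.* There is $C=C(a,\Lambda)$ such that, for $n\ge n_0(a,\Lambda,K)$ and all deterministic $Q,\mathcal C$,

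$$\mathbb E\,W(S(Q,\mathcal C))\le C\,(W(\mathcal C)+K).$$

*Proof.* Let $a'=(1+a)/2$ and

$$D=\sup_{Q,\mathcal C}\Big[\mathbb E\,W(S(Q,\mathcal C))-\frac{W(\mathcal C)}{1-a'}\Big].$$

Then $0\le D\le\sqrt{\bar nK}$. The plan is to bound $D$ in terms of itself.

Fix $Q$ and $\mathcal C$. Let $\Gamma$ be a standard Gaussian $\bar n\times K$ matrix, independent of $G$, with row blocks $\Gamma_i$. Put $\nu=\max_i\|\Gamma_i\|/\sqrt{n_i}$. By (F1), $a\,\mathbb E\nu\le a'$ for large $n$.

Let $P$ be the block projection whose $i$th block projects on the column space of $Q_i\Gamma_i$. Then $Q-P$ is a block projection and $\operatorname{rank}P\le\Lambda K$. Set

$$\mathcal C'=\mathcal C+M\mathcal B_P,\qquad S'=S(Q-P,\mathcal C').$$

Then $W(\mathcal C')\le W(\mathcal C)+M\sqrt\Lambda K$.

If $\|G\|\le M$, then $S(Q,\mathcal C)\subset S'$. Since both $\mathcal C$ and $S'$ contain 0, it follows in all cases that

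$$\sup_{Y\in S(Q,\mathcal C)}\langle\Gamma,Y\rangle\le\sup_{Y\in\mathcal C}\langle\Gamma,Y\rangle+\sup_{Y\in S'}\langle G^TQ\Gamma,\Phi(Y)\rangle+|\Gamma|\,1_{\{\|G\|>M\}}.\tag{3.2}$$

The last term has mean at most 1 for large $n$.

Condition on $\Gamma$. The matrix $G^TQ\Gamma=(PG)^TQ\Gamma$ is independent of $(Q-P)G$, and hence of $S'$. For a fixed matrix $X$ with row blocks $X_i$,

$$\operatorname{Var}\langle G^TQ\Gamma,X\rangle=\sum_i|Q_i\Gamma_iX_i^T|^2/n_i\le\nu^2|X|^2 .$$

By (F2), the middle term on the right of (3.2) therefore has mean at most $a\nu W(S')$, given $\Gamma$ and $(Q-P)G$.

Now average over $G$, using the definition of $D$ for the pair $(Q-P,\mathcal C')$, and then over $\Gamma$. This gives

$$\mathbb E\,W(S(Q,\mathcal C))\le W(\mathcal C)+a'\Big[D+\frac{W(\mathcal C)+M\sqrt\Lambda K}{1-a'}\Big]+1.$$

Subtracting $W(\mathcal C)/(1-a')$ and taking the supremum yields

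$$D\le a'D+\frac{M\sqrt\Lambda K}{1-a'}+1,$$

which proves the lemma. □

The next lemma says that $G$ hardly expands $\Phi(Y)$ when $Y$ nearly solves $Y=G\Phi(Y)$. It is essential that the tolerance is only polynomially small in $K$.

*Lemma 2.* Let $\eta\in(0,1)$. There is an integer $q_0=q_0(a,\Lambda,\eta)\ge4/\eta^2$ with the following property. Put $q=q_0K^6$ and $\varepsilon=1/q$. Let $n\ge n_0(a,\Lambda,\eta,K)$, and let $F$ be a deterministic block projection of rank at most $\varepsilon^2n$. Then, with probability at least $1-e^{-\varepsilon^2n/4}$, every $Y$ such that

$$|Y|\le1,\qquad|(I-F)(Y-G\Phi(Y))|\le\varepsilon\tag{3.3}$$

satisfies

$$|G\Phi(Y)|\le|\Phi(Y)|+\eta,\qquad|FG\Phi(Y)|\le\eta.$$

*Proof.* The constants $C_1,\dots,C_4$ below depend only on $a$ and $\Lambda$.

Split the identity into $q$ mutually orthogonal block projections $P^1,\dots,P^q$ whose $i$th blocks have rank $\lfloor n_i/q\rfloor$ or $\lceil n_i/q\rceil$. Since $\operatorname{rank}F\le n/q^2$, this can be done so that the range of $P^1$ contains that of $F$.

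Fix one of these projections, $P$, with block ranks $d_i$, and fix $b>0$. Let

$$\mathcal C(s)=s\mathcal B_I+(1+M)\mathcal B_F+b\mathcal B_P,\qquad S=S(I-P,\mathcal C(2\varepsilon)).$$

For large $n$ one has $\operatorname{rank}P\le2\Lambda n/q$ and $K\le\sqrt{nK}/q$. Lemma 1 then gives

$$\mathbb E\,W(S)\le C_1\sqrt{nK}\,(q^{-1}+bq^{-1/2}).$$

Let $\Phi_{ik}(Y)\in\mathbb R^{N_i}$ be the $i$th block of the $k$th column of $\Phi(Y)$, and put

$$\xi_{ik}=\sup_{Y\in S}\Big||P_iG_i\Phi_{ik}(Y)|-\sqrt{d_i/n_i}\,|\Phi_{ik}(Y)|\Big|.$$

The set $S$ is independent of $PG$. Hence (F3) and (F2) give $\mathbb E\xi_{ik}\le C_0\,\mathbb EW(S)/\sqrt n$.

For $n\ge q^2$ one has $\sqrt{d_i/n_i}\le q^{-1/2}+q^{-1}$, so that

$$|PG\Phi(Y)|\le q^{-1/2}|\Phi(Y)|+q^{-1}+\sum_{i,k}\xi_{ik}\qquad(Y\in S).$$

The sum has at most $\Lambda K$ terms. By Markov's inequality, with probability at least $1/2$,

$$|PG\Phi(Y)|\le q^{-1/2}|\Phi(Y)|+C_2K^{3/2}(q^{-1}+bq^{-1/2})\quad\text{for all }Y\in S.\tag{3.4}$$

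By (F4), outside an event of probability $e^{-\varepsilon^2n/2}$, the matrix $G$ lies within $\varepsilon$ of a matrix $G'$ for which (3.4) holds, with $S$ formed from $G'$.

Suppose that this is so and that $\|G\|\le M$. Let $Y$ satisfy (3.3) and $|PG\Phi(Y)|\le b$. Then $Y-(I-P)G\Phi(Y)\in\mathcal C(\varepsilon)$, and consequently $Y-(I-P)G'\Phi(Y)\in\mathcal C(2\varepsilon)$. Applying (3.4) to $G'$ and returning to $G$ shows that, under (3.3),

$$|PG\Phi(Y)|\le b\ \Longrightarrow\ |PG\Phi(Y)|\le q^{-1/2}|\Phi(Y)|+(C_2+1)K^{3/2}(q^{-1}+bq^{-1/2}).$$

This implication is used twice. With $b=M$ its premise is automatic, and it gives $|PG\Phi(Y)|\le C_3K^{3/2}q^{-1/2}$. With $b$ equal to this last number, it gives

$$|PG\Phi(Y)|\le q^{-1/2}\big(|\Phi(Y)|+C_4K^3q^{-1/2}\big).$$

Choose $q_0\ge\max(C_4,2)^2/\eta^2$. Then

$$|P^jG\Phi(Y)|\le q^{-1/2}(|\Phi(Y)|+\eta),\qquad j=1,\dots,q.$$

Summing the squares gives the first assertion, and the case $j=1$ gives the second. The total exceptional probability is at most $2qe^{-\varepsilon^2n/2}+\Lambda e^{-n/2}$, which is below $e^{-\varepsilon^2n/4}$ for large $n$. □

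### 3.3. Balls along an orbit

Return to the setting of Proposition 1. Fix a deterministic point $z_0$, and let $z_k=T^kz_0$. From here on, "large $n$" depends only on $\alpha,\lambda,\Lambda$.

*Lemma 3.* There are $K$ and $c_1>0$, depending only on $\alpha,\lambda,\Lambda$, such that the following holds for large $n$. For each integer $0\le t\le c_1n$ and each fixed $r>0$, with probability at least $1-e^{-c_1n}$,

$$|T^Kx-z_{t+K}|\le\tfrac12\lambda^Kr\quad\text{whenever }|x-z_t|\le r.\tag{3.5}$$

*Proof.* Put $\mu=(\alpha+\lambda)/2$, $a=\alpha/\mu$ and $\eta=(1-a)/5$. Let $\varepsilon=1/(q_0K^6)$ be as in Lemma 2, so that $\varepsilon\le\eta/2$. Since $\alpha<\mu<\lambda$, the integer $K$ can be fixed so that

$$\alpha^K+\frac{M\mu^K}{\varepsilon(1-a)}\le\tfrac12\lambda^K.\tag{3.6}$$

Take $c_1\le\varepsilon^2/(2\Lambda)$. Then $\Lambda(t+K)\le\varepsilon^2n$ for large $n$.

*(i) Conditioning.* Let $\Pi_i$ project on the span of the $i$th blocks of $\varphi(z_0),\dots,\varphi(z_{t+K-1})$, and let $\Pi=\operatorname{diag}(\Pi_i)$. Orthonormalize these vectors in the order in which they arise. Each new unit vector is determined by the earlier products with $G$. Its image under $G_i$ is therefore conditionally $N(0,I/n_i)$, and $G_i$ keeps its original law on the directions not yet used.

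Two consequences follow by induction. First, $G_i\Pi_i$ has the norm of a submatrix of an $n_i\times(t+K)$ matrix with independent $N(0,1/n_i)$ entries. By (F1), $\|G\Pi\|\le1+\eta$ outside an event of probability $\Lambda e^{-\eta^2n/8}$.

Second, if $G''$ is an independent copy of $G$, then

$$\tilde G=G(I-\Pi)+G''\Pi$$

has the law of $G$ and is independent of $z_0,\dots,z_{t+K}$. These points determine $\Pi$ and $G\Pi$. They also determine the block projection $F$ on the range of $G\Pi$, which has rank at most $\varepsilon^2n$.

*(ii) The map $\Phi$.* Put $\omega=Mr/(\varepsilon(1-a))$, and let $\zeta_k$ be the $\mathbb R^{\bar n}$-component of $z_k$. For $Y=(y_1,\dots,y_K)$, define

$$\hat x_0=z_t,\qquad\hat x_k=\big(m(\hat x_{k-1}),\ \zeta_{t+k}+\omega\mu^ky_k\big),$$

and let $\Phi(Y)$ have the columns

$$\Phi_k(Y)=\frac{\varphi(\hat x_{k-1})-\varphi(z_{t+k-1})}{\omega\mu^k},\qquad k=1,\dots,K.$$

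This map is determined by $z_0,\dots,z_{t+K}$, and $\Phi(0)=0$.

Let $\Delta$ denote differences between two values of $Y$. Put $h_k=|\Delta m(\hat x_{k-1})|/(\omega\mu^k)$, with $h_0=0$ and $\Delta y_0=0$. The Lipschitz bound on $\Psi$ gives

$$h_k^2+|\Delta\Phi_k|^2\le a^2(h_{k-1}^2+|\Delta y_{k-1}|^2).$$

Summation yields $h_K^2+|\Delta\Phi|^2\le a^2\sum_{k<K}|\Delta y_k|^2$. Thus $\Phi$ is $a$-Lipschitz, and comparison with $Y=0$ shows that

$$|\hat x_K-z_{t+K}|\le\omega\mu^K|Y|.\tag{3.7}$$

Conditionally on $z_0,\dots,z_{t+K}$, apply Lemma 2 to $\tilde G$, $F$ and the map $\psi=(I-\Pi)\Phi$. Work on the event on which its conclusion holds, $\|G\|\le M$ and $\|G\Pi\|\le1+\eta$. This event has the required probability if $c_1$ is small enough.

*(iii) True orbits.* Let $|x-z_t|\le r$. Define $Y=Y(x)$ by requiring that $\hat x_k$ and $T^kx$ have the same $\mathbb R^{\bar n}$-component for $1\le k\le K$. By induction, $|T^kx-\hat x_k|\le\alpha^kr$.

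The $k$th column of $Y-G\Phi(Y)$ equals

$$\frac{G[\varphi(T^{k-1}x)-\varphi(\hat x_{k-1})]}{\omega\mu^k},$$

and has norm at most $Ma^kr/\omega$. Hence $|Y-G\Phi(Y)|\le\varepsilon$.

Suppose that $|Y|=1$. Since $G\Phi=G\Pi\Phi+\tilde G\psi$ and $(I-F)G\Pi=0$, condition (3.3) holds for $\tilde G$ and $\psi$. Therefore

$$|G\Phi|^2=|G\Pi\Phi+F\tilde G\psi|^2+|(I-F)\tilde G\psi|^2\le(|\Pi\Phi|+2\eta)^2+(|\psi|+\eta)^2.$$

As $|\Pi\Phi|^2+|\psi|^2=|\Phi|^2\le a^2$, this gives $|G\Phi|\le a+3\eta$. Then $1=|Y|\le a+3\eta+\varepsilon<1$, which is impossible.

The function $|Y(x)|$ is continuous on the ball, vanishes at its center, and never equals 1. It is thus less than 1 throughout. By (3.7),

$$|T^Kx-z_{t+K}|\le\alpha^Kr+\omega\mu^K,$$

and (3.6) completes the proof. □

### 3.4. Completion of the proofs

*Proof of Proposition 1.* If $R=0$, Banach's theorem applies, so let $R>0$.

For each $y$, the equation $h=m(h,y)$ has a unique solution $h(y)$, which is continuous in $y$. The bounded continuous map $y\mapsto G\varphi(h(y),y)$ has a fixed point by Brouwer's theorem. Hence $T$ has a fixed point.

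Let $z_0$ be the fixed point of the deterministic contraction $x\mapsto(m(x),0)$. If $\|G\|\le M$, then

$$|Tx-z_0|\le\alpha|x-z_0|+MR.\tag{3.8}$$

The closed ball $B_0$ with center $z_0$ and radius $r_0=2MR/(1-\alpha)$ is therefore invariant, and absorbs every bounded set.

Let $J=\lfloor c_1n/K\rfloor$ and $r_j=2^{-j}r_0$. Apply Lemma 3 with $(t,r)=(jK,r_j)$ for $0\le j\le J$. For sufficiently small $c$ and large $n$, all these conclusions and the bound $\|G\|\le M$ hold with probability at least $1-e^{-cn}$, and also

$$2M^Kr_J\le Re^{-cn},\qquad KM^Kc\le\lambda^K/4.\tag{3.9}$$

By induction, $T^{jK}(B_0)$ lies in the closed ball $B_j$ with center $z_{jK}$ and radius $r_j$. The closure $\Omega$ of $T^{JK}(B_0)$ is thus an invariant subset of $B_J$ which absorbs every bounded set. This proves (a).

For (b), put $z=z_{JK}$ and let $x\in B_J$. Since $T$ is $M$-Lipschitz, $|T^kx-T^kz|\le Re^{-cn}$ for $k\le K$. The chain rule, (3.1) and (3.9) give

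$$\|(T^K)'(x)-(T^K)'(z)\|\le KM^Kc\le\lambda^K/4.$$

For $|w|=r_J$, the mean value inequality and (3.5) now show that

$$|(T^K)'(z)w|\le|T^K(z+w)-T^Kz|+\tfrac14\lambda^Kr_J\le\tfrac34\lambda^Kr_J.$$

Hence $\|(T^K)'\|\le\lambda^K$ on the convex set $B_J$, and $T^K$ is a $\lambda^K$-contraction of $\Omega$. Every fixed point of $T$ belongs to $\Omega$, so (b) follows. □

*Proof of Theorem 1.* Let $T_1=\sigma_1\ell_2$ and $T_2=\sigma_2\ell_1$, and put $T(x^1,x^2)=(T_1x^2,T_2x^1)$. The signals of (2.1) satisfy $x_{k+1}=T^2x_k$.

In the variables $(\sqrt{\alpha_2}\,x^1,\sqrt{\alpha_1}\,x^2)$, the map $T$ has the form required in Proposition 1, with $\alpha=\sqrt{\alpha_1\alpha_2}$. Apply the proposition with $\sqrt\lambda$ in place of $\lambda$. The rescaling changes distances, derivatives and $R$ by fixed factors, which are absorbed by decreasing $c$ and increasing $n_0$.

A fixed point $(x^1,x^2)$ of $T$ yields the equilibrium $(\ell_1x^1,\ell_2x^2)$, and (a) follows. In case (b), the signals converge at the stated rate, and by continuity of the $\ell_i$ every run converges to this equilibrium. A run started at any equilibrium is constant, so there is no other. □

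## 4. CONVERGENCE UNDER INACCURATE SEARCH

The players may be able to solve their minimization problems only approximately. The next result corresponds to Theorem 3 of Li and Başar (1987). The errors may depend on the matrices in any way.

*Theorem 2.* Assume the hypotheses of Theorem 1(b), and let the $m_i$ and $\varphi_i$ be uniformly continuous. On the event constructed in the proof of that theorem, every sequence $(u_k,v_k)$ in $U\times V$ with

$$|v_{k+1}-L_2(u_k)|\to0,\qquad|u_{k+1}-L_1(v_{k+1})|\to0$$

converges to the Nash equilibrium. □

*Proof.* Use the rescaled signals. The $\sigma_i$ are uniformly continuous and the $T_i$ are Lipschitz, so $|x_{k+1}-T^2x_k|\to0$. By (3.8), the $x_k$ lie in a bounded set $B$.

For each fixed $j$, the Lipschitz property gives $|x_{k+j}-T^{2j}x_k|\to0$. Hence

$$\limsup_k|x_k-x^*|\le\sup_{x\in B}|T^{2j}x-x^*|.$$

The right side tends to zero as $j\to\infty$, by Proposition 1(b). Continuity of the $\ell_i$ finishes the proof. □

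## 5. ILLUSTRATIVE EXAMPLES

In this section $U=V=\mathbb R^n$. Statements about the games hold with probability tending to one as $n\to\infty$.

*Example 5.1 (The threshold is exact).* Let $G_1,G_2$ be $n\times n$, let $g>0$, and take

$$J^1=\tfrac12|u|^2-g\langle u,G_1\tanh v\rangle,\qquad J^2=\tfrac12|v|^2-g\langle v,G_2\tanh u\rangle,$$

where $\tanh$ acts coordinatewise. Here $\alpha_1=\alpha_2=g$, $R=g\sqrt n$, and $\Psi_i'$ is $g$-Lipschitz. By Theorem 1, the origin is the unique equilibrium, and is stable, for every fixed $g<1$.

Now let $g>1$. The derivative of $L_1L_2$ at the origin is $g^2G_1G_2$. The empirical eigenvalue distribution of $G_1G_2$ converges to the law of the square of a uniform point in the unit disc (O'Rourke and Soshnikov, 2011). The derivative therefore has an eigenvalue of modulus greater than one.

For a $C^1$ map with everywhere invertible derivative, the points attracted to such a fixed point form a null set (Lee *et al.*, 2019, Theorem 2). This applies to $L_1L_2$, so the game has no stable equilibrium. The bound 1 on $\alpha_1\alpha_2$ thus cannot be replaced by a larger number.

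The earlier conditions all fail well before $g=1$. Recall that $\|G_i\|\to2$.

(i) The condition on the product of the worst-case gains is $g^2\|G_1\|\|G_2\|<1$. It fails for $g>1/2$.

(ii) The condition of Li and Başar requires $g^2\|G_1G_2\|<1$, or the same with the factors exchanged. A top singular vector of $G_2$ is independent of $G_1$, whence $\|G_1G_2\|\ge2-o(1)$. Both versions fail for $g>1/\sqrt2$.

(iii) Rosen's condition, with positive weights normalized by $r_1^2+r_2^2=1$, requires at the origin that

$$g\|r_1G_1+r_2G_2^T\|\le2\sqrt{r_1r_2}\le\sqrt2.$$

The norm tends to 2 uniformly in the weights. This condition also fails for $g>1/\sqrt2$. □

In the next two examples, $G_1$ is $n\times N$ with $N/n$ fixed, $0<\alpha<1$, and

$$J^1=\tfrac12|u|^2-\langle u,G_1\varphi(v)\rangle,\qquad J^2=\tfrac12|v-u|^2,$$

where $\varphi$ is $\alpha$-Lipschitz. Thus $L_1L_2=G_1\varphi$, and (2.2) holds with $\sigma_2(u)=(u,0)$, $\alpha_1=\alpha$ and $\alpha_2=1$. Note that $\|G_1\|\ge\sqrt{N/n}-o(1)$.

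*Example 5.2 (No norm gives a contraction).* Let $\chi(x)=(1-|x|^2)_+^3\,x$. In the unit ball its derivative is symmetric, with eigenvalues $(1-s)^3$ and $(1-s)^2(1-7s)$, where $s=|x|^2$. Hence $\chi$ is 1-Lipschitz.

Choose points $w_j$ at mutual distances at least 3, and a sequence $A_j$ dense in the operator unit ball of $N\times n$ matrices. Put

$$\varphi(v)=\alpha\sum_jA_j\chi(v-w_j).$$

Both $\varphi$ and its second derivative are bounded independently of $n$. Theorem 1 therefore gives a unique stable equilibrium.

On the other hand, $(L_1L_2)'(w_j)=\alpha G_1A_j$. The spectral radii of these matrices come arbitrarily close to $\alpha\|G_1\|$, as is seen by taking $A_j$ near $G_1^T/\|G_1\|$. For large $N/n$, the Lipschitz constant of $L_1L_2$ thus exceeds any prescribed number in every norm. □

*Example 5.3 (Condition (3.1) cannot be omitted).* Take $N/n$ so large that $\alpha\|G_1\|>8$. Let $\beta\ge0$ be smooth, $\alpha$-Lipschitz and supported in $(1/2,2)$, with $\beta(1)=\alpha/4$. Let $\{e_j\}$ be a finite $1/2$-net of the unit sphere of $\mathbb R^N$. With $s_j=4^{-j}$, put

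$$\varphi(v)=\sum_js_j\beta(|v|/s_j)\,e_j .$$

This map is smooth, bounded and $\alpha$-Lipschitz.

For some $j$, $|G_1e_j|\ge\|G_1\|/2>4/\alpha$. The equation $s_j\beta(s/s_j)|G_1e_j|=s$ then has a root $s\in(s_j,2s_j)$. So $u=v=sG_1e_j/|G_1e_j|$ is an equilibrium distinct from the origin. □

## 6. GAMES WITH SEVERAL PLAYERS

Let there be $p\ge2$ players, with reaction maps (2.2) subject to (2.3). The maps $m_i$ and $\varphi_i$ now depend on the strategies of all players other than $i$. Define

$$\Psi_i(x)=(m_i,\varphi_i)\big((\ell_jx^j)_{j\ne i}\big).$$

In the *sequential scheme*, players $1,\dots,p$ respond in turn to the most recent decisions of the others.

*Corollary 1.* Let $A=(a_{ij})$ be a nonnegative matrix with zero diagonal and spectral radius less than one. There are $c>0$ and $n_0$, depending only on $A$ and $\Lambda$, with the following property. Suppose that $n\ge n_0$, that $|\varphi_i|\le R$ and (3.1) hold for every $i$, and that

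$$|\Psi_i(x)-\Psi_i(\tilde x)|^2\le\sum_ja_{ij}|x^j-\tilde x^j|^2.$$

Then, with probability at least $1-e^{-cn}$, there is a unique Nash equilibrium, and the sequential scheme converges to it from every initial point. □

*Proof.* Let $T_i=(I\oplus G_i)\Psi_i$. For $j\ne i$, let $\tau_{ij}\in\{1,\dots,p-1\}$ be congruent to $i-j$ modulo $p$. Consider the recursion

$$x^i(t)=T_i\big((x^j(t-\tau_{ij}))_{j\ne i}\big).$$

Its values at the times $t\equiv i\pmod p$ reproduce the signals of the sequential scheme. It is the iteration of a single map on the states $(x^j(t-\tau))$, where $1\le j\le p$ and $1\le\tau<p$.

Let $w=(I-A^T)^{-1}\mathbf 1$. Then $w_j\ge1$ and $\sum_iw_ia_{ij}=w_j-1$. Put $b_{j\tau}=w_ia_{ij}$ for the index $i$ with $\tau_{ij}=\tau$. In the squared norm of the state, give the entry $(j,\tau)$ the weight

$$\theta_{j\tau}=\sum_{s=\tau}^{p-1}(b_{js}+1/p),$$

and put $\theta_{jp}=0$. Note that $\theta_{j1}\le w_j$.

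Perform one step with $\Psi_i$ in place of $T_i$. The weighted squared distance between two states becomes at most

$$\sum_{j,\tau}(b_{j\tau}+\theta_{j,\tau+1})|\Delta x^j(t-\tau)|^2=\sum_{j,\tau}(\theta_{j\tau}-1/p)|\Delta x^j(t-\tau)|^2.$$

This deterministic step is therefore a contraction, with a constant depending only on $A$.

After rescaling, Proposition 1 applies, with the delayed entries included in $H$. At its fixed point all delayed copies of each signal agree, and so they define an equilibrium. Convergence of the strategies and uniqueness follow as in Theorem 1. □

For instance, let each player in Example 5.1 be coupled to each of $p-1$ others, through independent matrices and with the same strength $g$. Then $a_{ij}=g^2$, and Corollary 1 requires $g<1/\sqrt{p-1}$. For large $n$, the matrix of worst-case gains has spectral radius close to $2g(p-1)$, so the classical test requires about $g<1/(2(p-1))$.

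## 7. CONCLUSIONS

The existence, uniqueness and stability theorem of Li and Başar has been extended to games with large independent Gaussian couplings, in such a way that the operator norms of the couplings disappear from the condition. Under the stated boundedness and smoothness assumptions, the conclusion holds with high probability for all initial points at once, and the threshold cannot be raised.

For a game with no random coupling, the condition is the classical one. The constants produced by the proof are conservative, and no numerical value of $n_0$ is claimed. Non-Gaussian entries are not covered, since Lemmas 1 and 3 use rotation invariance. Correlated couplings, which arise in zero-sum and potential games, would also need a different argument.
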